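# Time Regularity of Multipliers under a Constant Rank Condition in Continuous-Time Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a constant rank constraint qualification, the Karush-Kuhn-Tucker multipliers of a continuous-time program need not be unique. We ask how smooth in time they can be chosen. We consider continuous solutions along which the relaxed constant rank condition holds jointly in the decision variable and time. We also assume that constraints active together at one instant keep a nearby common zero at nearby instants, which is automatic if the constraints or the active set do not depend on time. If the gradients of the data along the solution belong to $C^{k,\alpha}$ with $k+\alpha\le 2$, or to $W^{k,q}$ with $k\ge1$ and $k-1/q\le 2$, then so does some multiplier. In particular, smooth data and a smooth solution give a multiplier with an integrable third derivative. For smooth constraints and solutions we obtain a dichotomy. If the cone generated by the active gradients is simplicial at a dense set of times, every smooth objective has a smooth multiplier. Otherwise there is a smooth objective for which no multiplier has a Hölder continuous second derivative.

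**Keywords** Continuous-time programming · Constant rank condition · Regularity of multipliers · Smooth selections · Riesz interpolation

**Mathematics Subject Classification** 90C30 · 90C46 · 49N60

## 1 Introduction

Continuous-time programming originates in the bottleneck problems of Bellman [3], and much of its theory concerns conditions of Karush-Kuhn-Tucker (KKT) type. For pointwise equality and inequality constraints, Monte and de Oliveira derived them under a full rank condition [11] and under a constant rank condition [12]. A qualification based on asymptotic KKT conditions was recently given by Moreira et al. [13]. The multipliers in these works are essentially bounded functions of time.

If the active gradients are linearly independent, the multiplier is unique, and Cramer's rule shows that it is as regular as the gradients of the data along the solution. Independence also underlies the classical regularity theory in optimal control; see Hager [7]. Under constant rank, uniqueness is lost. Remark 3 of [12] points this out for equality constraints and suggests a choice by least norm. Remark 5 of the same paper proposes imposing constant rank directly on the gradients of the equality and active inequality constraints. In that setting the multipliers at time $t$ form a moving polyhedron, and its element of least norm can have corners even for linear problems (Example 2). This leads to the following question: *can some multiplier be chosen as regular in time as the data and the solution?*

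We answer it for continuous solutions under two assumptions. The first is the relaxed constant rank condition, imposed jointly in the decision variable and time. The second is a persistence hypothesis, (H2), which holds for time-independent constraints and for constant active sets. Without (H2), even continuous multipliers may fail to exist. No strict complementarity is assumed, and the active set may change infinitely often.

The answer is positive in $C^{k,\alpha}$ for $k+\alpha\le2$ and in $W^{k,q}$ for $k\ge1$, $k-1/q\le2$ (Theorem 2). The strongest case is $W^{3,1}$, where the multiplier has an absolutely continuous second derivative. For smooth constraints and solutions, what happens beyond this range depends only on the cones generated by the active gradients (Theorems 3 and 4). If they are simplicial at a dense set of times, smooth objectives have smooth multipliers. In every other case, any prescribed modulus of continuity for the second derivative fails for some smooth objective, so both ranges are exact.

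The proof of Theorem 2 reduces to a scalar problem: insert a regular function between finitely many lower and upper bounds. For differentiable functions this problem goes back to Nagel and Rudin [14], who start from the classical quotient formula that we also use. We claim no novelty for its solvability in $C^k$, $k\le2$, or for the possibility of losing smoothness beyond $C^2$. For a twice differentiable map with bounded derivatives and values in a fixed polytope, Krylov [9] constructed barycentric weights with Lipschitz square roots. Our contributions are the third order estimate (Lemma 2), the treatment of moving cones and changing active sets, and the exact description of the constraint systems for which smoothness is lost. We have not found these in the literature.

Several ideas are borrowed. The lower order estimates use Glaeser's inequality [6]. A gain of integrable derivatives beyond the Hölder threshold is familiar from roots of smooth functions; see Ghisi and Gobbino [5]. Theorem 3 combines a theorem of Aubrun et al. [2] on tensor products of cones with the device of gluing rescaled polynomials, used for sums of squares by Bony et al. [4].

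Section 2 fixes the setting, and Section 3 contains the analytic and polyhedral lemmas. Regular multipliers are constructed in Section 4. Section 5 treats higher regularity.

## 2 Preliminaries

We study the problem

$$
\begin{aligned}
&\text{maximize } && P(z)=\int_0^T\phi(z(t),t)\,dt\\
&\text{subject to } && h(z(t),t)=0,\quad g(z(t),t)\ge0\ \text{ a.e. } t\in[0,T],\\
&&& z\in L^\infty([0,T];\mathbb R^n),
\end{aligned}
\tag{CTP}
$$

where $h=(h_i)_{i\in I}$, $g=(g_j)_{j\in J}$, $I=\{1,\dots,p\}$ and $J=\{1,\dots,m\}$. Gradients are taken in $z$, primes denote derivatives of functions of one variable, and smooth means $C^\infty$.

A feasible $\bar z$ is a *local optimal solution* if, for some $\varepsilon>0$, one has $P(z)\le P(\bar z)$ for all feasible $z$ with $\|z-\bar z\|_\infty\le\varepsilon$. Our basic hypothesis is the following.

**(H1)** $\bar z$ is feasible and continuous. The functions $\phi,h,g$ and their gradients are continuous in $(z,t)$ on a neighborhood of the graph of $\bar z$.

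Put $I_a(t)=\{j\in J: g_j(\bar z(t),t)=0\}$ and

$$
a_i(t)=\nabla h_i(\bar z(t),t),\qquad c_j(t)=\nabla g_j(\bar z(t),t),\qquad b(t)=-\nabla\phi(\bar z(t),t).
$$

A *multiplier* is a pair of functions $(u,v)$ such that

$$
b(t)=\sum_{i\in I}u_i(t)a_i(t)+\sum_{j\in J}v_j(t)c_j(t),\qquad v_j(t)\ge0,\qquad v_j(t)\,g_j(\bar z(t),t)=0 \tag{1}
$$

almost everywhere. A continuous multiplier satisfies (1) everywhere. At a fixed time, (1) is solvable exactly when $b(t)$ belongs to

$$
N(t)=\operatorname{span}\{a_i(t):i\in I\}+\operatorname{cone}\{c_j(t):j\in I_a(t)\}.
$$

We use Janin's condition [8] in the relaxed form of Minchenko and Stakhovski [10].

**Definition 1** The condition (RCRCQ) holds along $\bar z$ if, for every $t_0\in[0,T]$ and every $D\subset I_a(t_0)$, the family $\{\nabla h_i(z,t)\}_{i\in I}\cup\{\nabla g_j(z,t)\}_{j\in D}$ has constant rank for $(z,t)$ near $(\bar z(t_0),t_0)$.

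Changes of the active set are controlled by a second hypothesis.

**(H2)** For every $t_0$ there are points $\zeta(t)$, defined for $t$ near $t_0$ and tending to $\bar z(t_0)$ as $t\to t_0$, such that $h(\zeta(t),t)=0$ and $g_j(\zeta(t),t)=0$ for all $j\in I_a(t_0)$.

If $h$ and $g$ do not depend on $t$, take $\zeta(t)=\bar z(t_0)$. If $I_a$ is constant, take $\zeta=\bar z$. Under linear independence, (H2) follows from the implicit function theorem. In particular, (RCRCQ) and (H2) hold for every time-independent system of affine constraints.

**Definition 2** The *admissible classes* are $C^{k,\alpha}$ with $0\le\alpha\le1$ and $k+\alpha\le2$, where $C^{k,0}=C^k$, and $W^{k,q}$ with $k\ge1$, $1\le q\le\infty$ and $k-1/q\le2$.

The admissible Sobolev classes are thus $W^{1,q}$, $W^{2,q}$ and $W^{3,1}$. On a compact interval, each admissible class is an algebra of continuous functions. It contains the smooth functions and the reciprocals of its nowhere vanishing elements.

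A convex cone is *simplicial* if its quotient by its lineality space is generated by linearly independent vectors. It is *proper* if it is closed, contains no line and has nonempty interior. We shall need the following result [2, Theorem A].

**Theorem 1** *Let $K_1,K_2$ be proper cones in finite-dimensional spaces. The convex cone generated by the tensors $x_1\otimes x_2$, $x_i\in K_i$, is closed and is contained in*

$$
\{w:\ (y_1\otimes y_2)(w)\ge0\ \text{ for all } y_1\in K_1^*,\ y_2\in K_2^*\}.
$$

*The two cones are equal if and only if $K_1$ or $K_2$ is simplicial.*

## 3 Technical Lemmas

The first three lemmas concern functions on $\mathbb R$ with compact support.

**Lemma 1** *Let $f\in W^{3,1}(\mathbb R)$ have compact support, and let $G_i$ be disjoint bounded open intervals, each containing a zero of $f'$. Then*

$$
\sum_i\sup_{G_i}|f''|\le2\|f'''\|_1 .
$$

*Proof* It suffices to consider finitely many intervals $G_1,\dots,G_\nu$, ordered from left to right. Choose zeros $\tau_i\in G_i$ of $f'$, and put $\tau_0=-\infty$, $\tau_{\nu+1}=\infty$. The interval $(\tau_{i-1},\tau_{i+1})$ contains $G_i$. It also contains a zero of $f''$, by Rolle's theorem or by compactness of the support. Hence $\sup_{G_i}|f''|\le\int_{\tau_{i-1}}^{\tau_{i+1}}|f'''|$. Now sum over $i$. □

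Given functions $0\le x\le s$, put $U=\{s>0\}$ and $Z=\{s=0\}$. On $U$ define $\xi=x/s$ and $Q=x^2/s$, and set $Q=0$ on $Z$. On $U$ one has $s\xi'=x'-\xi s'$ and, as far as the derivatives exist,

$$
Q'=2\xi x'-\xi^2s',\qquad Q''=2\xi x''-\xi^2s''+2s(\xi')^2, \tag{2}
$$

$$
Q'''=2\xi x'''-\xi^2s'''+6\xi'\,(x''-\xi s''-s'\xi'). \tag{3}
$$

The last term of (3) can be very large where $s$ is small. We estimate its integral by following the crossings of each level by $\xi$.

**Lemma 2** *Let $x,s\in W^{3,1}(\mathbb R)$ have compact support and satisfy $0\le x\le s$. Then*

$$
\int_U|Q'''|\,dt\le110\,V,\qquad\text{where } V=\|x'''\|_1+\|s'''\|_1 .
$$

*Proof* STEP 1: (Level crossings) For $\theta\in[0,1]$ let

$$
Z_\theta=\{t\in U:\xi(t)=\theta,\ \xi'(t)\neq0\}.
$$

The function $\xi$ is continuously differentiable on $U$, so the area formula gives

$$
\int_U|\xi'|\big(|x''-\xi s''|+|s'\xi'|\big)\,dt=\int_0^1\sum_{t\in Z_\theta}\big(|x''(t)-\theta s''(t)|+|s'(t)\xi'(t)|\big)\,d\theta .
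$$

By (3), it is enough to bound the sum by $18V$ for each $\theta$.

Fix $\theta$ and put $\psi=x-\theta s$. Then $|\psi|\le s$ and $\|\psi'''\|_1\le V$. At $t\in Z_\theta$ we have $\psi(t)=0$ and $\psi'(t)=s(t)\xi'(t)\ne0$. Thus $t$ is the left endpoint of a bounded component $G_t$ of $\{\psi\neq0\}$. These components are disjoint, and each contains a zero of $\psi'$. With $\mu_t=\sup_{G_t}|\psi''|$, Lemma 1 gives

$$
\sum_{t\in Z_\theta}|\psi''(t)|\le\sum_{t\in Z_\theta}\mu_t\le2V. \tag{4}
$$

STEP 2: (One crossing at which $s$ decreases) Let $t\in Z_\theta$ and $s'(t)<0$. Write $G_t=(t,t+\ell)$ and $r=s(t)/|s'(t)|$, so that

$$
|s'(t)\xi'(t)|=|\psi'(t)|/r .
$$

If $\ell\le4r$, then $\psi(t+\ell)=0$ and Taylor's formula give $|\psi'(t)|\le\mu_t\ell/2$. Hence $|\psi'(t)|/r\le2\mu_t$. In this case put $\kappa_t=0$.

If $\ell>4r$, put $\kappa_t=\max_{[t,t+4r]}s''$. Taylor's formula gives

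$$
2r|\psi'(t)|-2\mu_tr^2\le|\psi(t+2r)|\le s(t+2r)\le-s(t)+2\kappa_tr^2 .
$$

Therefore $|\psi'(t)|/r\le\mu_t+\kappa_t$. Since $s(t+2r)\ge0$, we also have

$$
2\kappa_tr\ge|s'(t)|. \tag{5}
$$

In both cases,

$$
|s'(t)\xi'(t)|\le2\mu_t+\kappa_t. \tag{6}
$$

STEP 3: (Summation) Consider the crossings with $\ell>4r$. If $s''\le\kappa_t/2$ somewhere in $[t,t+4r]$, then $\kappa_t\le2\int_{G_t}|s'''|$. These numbers $\kappa_t$ sum to at most $2V$.

Otherwise $s''>\kappa_t/2$ throughout $[t,t+4r]$, and (5) yields

$$
s'(t+4r)>s'(t)+2\kappa_tr\ge0 .
$$

Then $G_t$ contains a zero of $s'$. By Lemma 1 applied to $s$, these numbers $\kappa_t$ also sum to at most $2V$.

By (4) and (6), the sum of $|s'\xi'|$ over the crossings with $s'<0$ is at most $8V$. Reversing time gives the same bound for the crossings with $s'>0$. Together with (4), this proves the bound $18V$. □

**Lemma 3** *Let $\mathcal A$ be one of the classes $C^{1,\alpha}$ $(0\le\alpha\le1)$, $W^{2,q}$ $(1\le q\le\infty)$, $C^2$, $W^{3,1}$. If $x,s\in\mathcal A(\mathbb R)$ have compact support and $0\le x\le s$, then $Q\in\mathcal A(\mathbb R)$.*

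*Proof* Let $f$ stand for either $x$ or $s-x$. Then $0\le f\le s$, and $f=f'=0$ on $Z$. From $0\le Q\le s$ and (2) we get $Q\in C^1$, with $Q'=0$ on $Z$. Since $s\xi'=(1-\xi)x'-\xi(s-x)'$,

$$
E:=s(\xi')^2\le\max_f\,(f')^2/s\quad\text{on }U. \tag{7}
$$

We also use the following fact. If $F$ is continuous, locally absolutely continuous on $U$, and $F(Z)$ is countable, then

$$
|F(t_2)-F(t_1)|\le\operatorname{meas}F([t_1,t_2])\le\int_{U\cap[t_1,t_2]}|F'|. \tag{8}
$$

If in addition $F'\in L^1(U)$, it follows that $F$ is absolutely continuous and $F'=0$ a.e. on $Z$.

STEP 1: ($C^{1,\alpha}$, $\alpha>0$) Put $\rho=s^{1/(1+\alpha)}$. Taking $\tau=\pm\rho(t)$ in

$$
0\le f(t+\tau)\le s(t)+\tau f'(t)+C|\tau|^{1+\alpha}
$$

gives $|f'|\le C\rho^\alpha$. Consequently $|x'|,|s'|,|Q'|\le C\rho^\alpha$, the function $\rho$ has a Lipschitz constant $\Lambda>0$, and $|\xi'|\le C/\rho$ on $U$.

Let $\delta=|t_1-t_2|$. If $\rho(t_1)\le2\Lambda\delta$, then $|Q'(t_1)|+|Q'(t_2)|\le C\delta^\alpha$. Otherwise $\rho\ge\rho(t_1)/2$ between the two points, and (2) gives

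$$
|Q'(t_1)-Q'(t_2)|\le C\delta^\alpha+C\rho(t_1)^{\alpha-1}\delta\le C\delta^\alpha .
$$

STEP 2: ($W^{2,q}$) By (2) and (8) with $F=Q'$, it suffices to show $E\in L^q(U)$.

For $q=1$, integrate the second identity of (2) over compact intervals exhausting a component of $U$. Since $Q'$ vanishes at both ends of the component and $E\ge0$, summing over components gives $2\int_UE\le2\|x''\|_1+\|s''\|_1$.

For $q>1$, let $\mathcal M$ be the uncentered Hardy-Littlewood maximal operator. For all $\tau$,

$$
0\le f(t+\tau)\le f(t)+\tau f'(t)+\tfrac12\tau^2\mathcal Mf''(t).
$$

Hence $(f')^2\le2f\,\mathcal Mf''$ a.e. By (7) and the maximal theorem, $E\in L^q(U)$.

STEP 3: ($C^2$) By Step 2, $Q'$ is absolutely continuous and $Q''=0$ a.e. on $Z$. On $Z$ we have $0\le x''\le s''$. Define $F=Q''$ on $U$, $F=(x'')^2/s''$ at the points of $Z$ where $s''>0$, and $F=0$ on the rest of $Z$. The points of $Z$ where $s''>0$ are isolated in $Z$, so $F=Q''$ a.e. It remains to prove that $F$ is continuous at each $t_0\in Z$.

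If $s''(t_0)>0$, then $\xi\to x''(t_0)/s''(t_0)$ and $x'-\xi s'=o(|t-t_0|)$. Thus $E\to0$, and (2) gives $F(t)\to F(t_0)$.

If $s''(t_0)=0$, then $f''(t_0)=0$. Let $\mu$ be the maximum of $|f''|$ within distance $2|t-t_0|$ of $t_0$. Then $|f'(t)|\le\mu|t-t_0|$. If $\mu>0$, Taylor's formula at $t$ with increment $-f'(t)/\mu$ gives $f'(t)^2\le2\mu f(t)$. This inequality is trivial if $\mu=0$. By (7), $E\to0$, so $F\to0$ along $U$. Along $Z$ we have $0\le F\le s''\to0$.

STEP 4: ($W^{3,1}$) By Step 3, $Q''$ is continuous and $Q''(Z)$ is countable. Apply Lemma 2 and (8) with $F=Q''$. □

From now on, $\Delta$ denotes a nondegenerate compact interval.

**Lemma 4** *Let $\mathcal A$ be admissible. Suppose finitely many functions $l_i,r_j\in\mathcal A(\Delta)$ satisfy $l_i\le r_j$ for all $i,j$. Then there is $\lambda\in\mathcal A(\Delta)$ with $l_i\le\lambda\le r_j$ for all $i,j$.*

*Proof* If one family is empty, a constant will do. In $C^{0,\alpha}$ and $W^{1,q}$ take $\lambda=\max_i l_i$. We may therefore assume that $\mathcal A$ is as in Lemma 3. By induction on the number of upper bounds, and then of lower bounds, it suffices to treat two of each.

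Put $x=r_1-l_1$, $y=r_2-l_1$ and $s=r_1+r_2-l_1-l_2$. Then $0\le x,y\le s$, and $\lambda=l_1+R$ works if

$$
R\ge0,\qquad x-R\ge0,\qquad y-R\ge0,\qquad s-x-y+R\ge0. \tag{9}
$$

By a smooth partition of unity, it suffices to solve (9) near each $t_0\in\Delta$.

If $t_0$ is interior, multiply $x,y,s$ by a smooth nonnegative cutoff equal to one near $t_0$. The function

$$
R=\frac{xy}{s}=2\,\frac{((x+y)/2)^2}{s}-\frac{x^2}{2s}-\frac{y^2}{2s},
$$

extended by zero where $s=0$, satisfies (9). It belongs to $\mathcal A$ by Lemma 3.

If $t_0$ is an endpoint and $s(t_0)=s'(t_0)=0$, then $x'(t_0)=y'(t_0)=0$. Even reflection about $t_0$ preserves the class, and the previous argument applies.

At any other endpoint, $x/s$ and $y/s$ have limits $\xi_0,\eta_0\in[0,1]$. Take

$$
R=\eta_0x+\xi_0y-\xi_0\eta_0s .
$$

If $\xi_0\eta_0=0$, then plainly $R\ge0$. Otherwise $R/s\to\xi_0\eta_0>0$, so $R\ge0$ near $t_0$. The other three expressions in (9) are given by the same formula for the pairs $(x,s-y)$, $(s-x,y)$ and $(s-x,s-y)$. They are therefore nonnegative near $t_0$ as well. □

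Call continuous vector functions $e_1,\dots,e_\nu$ on $\Delta$ a *constant rank family* if every subfamily has constant rank. Suppose such a family spans $\mathbb R^d$, $d\ge1$. Each $d\times d$ minor vanishes either everywhere or nowhere, so its sign is constant. Consider the linear forms

$$
y_\sigma(t)\cdot w=\pm\det\big(e_{\sigma_1}(t),\dots,e_{\sigma_{d-1}}(t),w\big)
$$

that are nonzero and are nonnegative on every $e_j(t)$. The list of these choices of indices and sign does not depend on $t$. Each facet of the generated cone contains $d-1$ independent generators. Hence

$$
\operatorname{cone}\{e_j(t)\}=\{w\in\mathbb R^d:\ y_\sigma(t)\cdot w\ge0\ \text{ for all }\sigma\}, \tag{10}
$$

and the signs of all $y_\sigma(t)\cdot e_j(t)$ are independent of $t$.

**Lemma 5** *Let $\mathcal A$ be admissible, and let $e_1,\dots,e_\nu$ be a constant rank family of class $\mathcal A$ on $\Delta$. If $\beta$ is of class $\mathcal A$ and $\beta(t)\in\operatorname{cone}\{e_j(t)\}$ for all $t$, then $\beta=\sum_jv_je_j$ with $v_j\in\mathcal A(\Delta)$ and $v_j\ge0$.*

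*Proof* We use induction on $\nu$, eliminating one coefficient at a time. A maximal independent subfamily is a basis of the span for all $t$, and passing to coordinates in this basis preserves $\mathcal A$. We may thus assume that the family spans $\mathbb R^d$. The case $d=0$ is trivial.

It suffices to find a nonnegative $v_\nu\in\mathcal A$ such that

$$
\beta(t)-v_\nu(t)e_\nu(t)\in\operatorname{cone}\{e_1(t),\dots,e_{\nu-1}(t)\}\quad\text{for all }t .
$$

If $e_1,\dots,e_{\nu-1}$ do not span $\mathbb R^d$, then $v_\nu$ is uniquely determined and belongs to $\mathcal A$ by Cramer's rule.

If they do span, apply (10) to this subfamily. The requirements become

$$
v_\nu\ge0,\qquad (y_\sigma\cdot e_\nu)\,v_\nu\le y_\sigma\cdot\beta\quad\text{for all }\sigma ,
$$

and they are solvable at each time. Every coefficient $y_\sigma\cdot e_\nu$ is, up to sign, a minor of the whole family, so it has constant sign. Inequalities with zero coefficient hold automatically. The others are compatible lower and upper bounds of class $\mathcal A$, and Lemma 4 applies. □

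## 4 Existence of Regular Multipliers

We first show that (H2) cannot simply be omitted.

*Example 1* Let $\vartheta(\tau)=e^{-1/\tau}$ for $\tau>0$ and $\vartheta(\tau)=0$ otherwise. On $[0,2]$, with $n=1$, take

$$
\phi=-z,\qquad g_1=z+\vartheta(t-1),\qquad g_2=z+\vartheta(1-t).
$$

The data and the optimal solution $\bar z=0$ are smooth, and (RCRCQ) holds. The multiplier equals $(1,0)$ for $t<1$ and $(0,1)$ for $t>1$, so it cannot be continuous.

Fix $t_0\in[0,T]$ and put $J_0=I_a(t_0)$. For $t$ near $t_0$ we have $I_a(t)\subset J_0$. Define

$$
C(t)=\operatorname{span}\{a_i(t):i\in I\}+\operatorname{cone}\{c_j(t):j\in J_0\}.
$$

The next lemma shows that complementarity need not be imposed separately.

**Lemma 6** *Assume (H1), (H2) and (RCRCQ). For all $t$ near $t_0$, if*

$$
\sum_{i\in I}u_ia_i(t)+\sum_{j\in J_0}v_jc_j(t)\in N(t),\qquad v\ge0,
$$

*then $v_j=0$ for $j\in J_0\setminus I_a(t)$. In particular, $N(t)$ is a face of $C(t)$.*

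*Proof* Choose a connected neighborhood $\mathcal O$ of $(\bar z(t_0),t_0)$ on which the ranks in Definition 1 are constant and a fixed subfamily $\{\nabla h_i\}_{i\in I_0}$ is a basis of $\operatorname{span}\{\nabla h_i\}_{i\in I}$.

Let $D\subset J_0$ be such that the gradients of $h_i$, $i\in I_0$, and $g_j$, $j\in D$, are independent. Complete these functions by linear forms to local coordinates in $z$. By the inverse function theorem with parameter, for $t$ near $t_0$ the coordinate segment from $\zeta(t)$ to $\bar z(t)$ defines a $C^1$ path $\gamma:[0,1]\to\mathbb R^n$ with $(\gamma(\tau),t)\in\mathcal O$. Along it,

$$
h_i(\gamma(\tau),t)=0\quad(i\in I_0),\qquad g_j(\gamma(\tau),t)=\tau g_j(\bar z(t),t)\quad(j\in D). \tag{11}
$$

Take $t$ so close to $t_0$ that this holds for each of the finitely many sets $D$.

Suppose $v_l>0$ for some $l\in J_0\setminus I_a(t)$. Subtract a representation of the same vector that uses only active constraints. We obtain $w\in\mathbb R^{J_0}$ with

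$$
\sum_jw_jc_j(t)\in\operatorname{span}\{a_i(t)\},\qquad w_l>0,\qquad w_j\ge0\ \text{ for } j\notin I_a(t).
$$

Every vector of a subspace is a sum of vectors of that subspace which have minimal support and conform to it in sign [16]. We may therefore assume that the support $D\cup\{l\}$ of $w$, with $l\notin D$, is minimally dependent modulo the equality gradients.

By (RCRCQ), this set is minimally dependent throughout $\mathcal O$. Hence

$$
\nabla g_l+\sum_{j\in D}\widehat w_j\nabla g_j\in\operatorname{span}\{\nabla h_i:i\in I_0\}\quad\text{on }\mathcal O,
$$

with continuous nowhere vanishing coefficients $\widehat w_j$. They have the signs of the $w_j$. Integrating along $\gamma$ and using (11) and $g_l(\zeta(t),t)=0$ gives

$$
g_l(\bar z(t),t)+\sum_{j\in D}g_j(\bar z(t),t)\int_0^1\widehat w_j(\gamma(\tau),t)\,d\tau=0 .
$$

The first term is positive. Each other term is zero if $j\in I_a(t)$ and positive otherwise. This is a contradiction. □

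Let $X(t)$ be the linear span of $C(t)$ and $L(t)$ its lineality space.

**Lemma 7** *Assume (H1), (H2) and (RCRCQ). Let the $a_i,c_j$ be of class $\mathcal A$, where $\mathcal A$ is admissible or $C^\infty$. There are a neighborhood $\Delta$ of $t_0$ in $[0,T]$, a set $J_1\subset J_0$ and a $d\times n$ matrix function $S$ of class $\mathcal A$ with the following properties.*

*(i) The vectors $e_j=Sc_j$, $j\in J_1$, are nonzero, form a constant rank family, and generate a proper cone $K(t)\subset\mathbb R^d$. The matrix $S$ annihilates all $a_i$ and all $c_j$ with $j\in J_0\setminus J_1$. The kernel of $S(t)$ on $X(t)$ is $L(t)$, and*

$$
C(t)=\{w\in X(t):S(t)w\in K(t)\}. \tag{12}
$$

*(ii) Suppose $b$ is of class $\mathcal A$, $b(t)\in N(t)$, and $Sb=\sum_{j\in J_1}v_je_j$ on $\Delta$ with nonnegative $v_j\in\mathcal A$. Then (1) has a solution of class $\mathcal A$ on $\Delta$.*

*Proof* Near $t_0$, the vectors $c_j$, $j\in J_0$, taken modulo $\operatorname{span}\{a_i\}$, form a constant rank family. In its description (10), a generator lies in the lineality space exactly when all $y_\sigma$ vanish on it. Thus $J_L=\{j\in J_0:c_j(t)\in L(t)\}$ is independent of $t$. Put $J_1=J_0\setminus J_L$.

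The space $L(t)$ is spanned by the $a_i(t)$ and the $c_j(t)$, $j\in J_L$. Choose a basis of $L(t_0)$ among these vectors and complete it to a basis of $X(t_0)$ with $d$ further vectors $c_j$. By (RCRCQ), the same indices give bases of $L(t)$ and $X(t)$ near $t_0$. Let $S(t)$ consist of the last $d$ rows of the Moore-Penrose inverse of this basis matrix.

For $D\subset J_1$, the rank of $\{e_j\}_{j\in D}$ is the rank of $\{a_i\}_{i\in I}\cup\{c_j\}_{j\in J_L\cup D}$ minus $\dim L(t)$. It is therefore constant. The other claims in (i) follow from the construction.

Since $L(t_0)$ is a face of $C(t_0)$ containing $-\sum_{j\in J_L}c_j(t_0)$, there is a relation

$$
\sum_{i\in I}u_i^0a_i(t_0)+\sum_{j\in J_L}v_j^0c_j(t_0)=0,\qquad v_j^0\ge1 .
$$

At nearby times the same combination is a small vector of $L(t)$. Subtracting its expansion in the chosen basis gives a relation with coefficients of class $\mathcal A$ and $v_j^0(t)\ge1/2$. Choose $\Delta$ so that this and Lemma 6 hold on it.

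In (ii), the vector $b-\sum_{J_1}v_jc_j$ lies in $L(t)$. Expand it in the chosen basis and add a large constant multiple of the relation just obtained. All coefficients of the $c_j$, $j\in J_0$, are then nonnegative and of class $\mathcal A$. Set $v_j=0$ outside $J_0$. Lemma 6 gives complementarity. □

**Theorem 2** *Let $\bar z$ be a local optimal solution of (CTP) satisfying (H1), (H2) and (RCRCQ), and let $\mathcal A$ be admissible. If $b$ and all $a_i,c_j$ are of class $\mathcal A$ on $[0,T]$, then there is a multiplier $(u,v)$ of class $\mathcal A$ on $[0,T]$.*

*In particular, if $\phi,h,g$ are of class $C^4$ in $(z,t)$ and $\bar z\in W^{3,1}$, then some multiplier has an absolutely continuous second derivative.*

*Proof* STEP 1: (Solvability at every time) For small $\varepsilon$, choose a measurable function $\hat z$ such that $\hat z(t)$ maximizes $\phi(\cdot,t)$ on the nonempty compact set

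$$
\{z:\ \|z-\bar z(t)\|\le\varepsilon,\ h(z,t)=0,\ g(z,t)\ge0\};
$$

see [17, Theorem 14.37]. Local optimality gives $P(\hat z)\le P(\bar z)$. Hence $\bar z(t)$ is itself a maximizer for almost every $t$. In finite dimensions, a local maximizer satisfying the relaxed constant rank condition is a KKT point [10]. Thus $b(t)\in N(t)$ almost everywhere.

Given $t_0$, take such times $t_k\to t_0$. Then $b(t_k)\in C(t_k)$. The spaces $X(t)$ have a continuous basis, so (10) and (12) allow passage to the limit. We obtain $b(t_0)\in C(t_0)=N(t_0)$.

STEP 2: (Selection and gluing) Near each $t_0$, apply Lemma 5 to $\beta=Sb$ and the family $e_j$ of Lemma 7. Part (ii) of that lemma gives a local solution of (1) of class $\mathcal A$. At each time the solution set of (1) is convex. A finite smooth partition of unity therefore combines the local solutions into a multiplier on $[0,T]$.

The last assertion follows from the chain rule and the case $\mathcal A=W^{3,1}$. □

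*Remark 1* For data that are $C^2$ in $z$, the second order necessary condition holds at a local maximizer for every multiplier under the relaxed constant rank condition; see [1, 15]. By Step 1, the multiplier of Theorem 2 satisfies it at almost every time.

## 5 Higher Regularity and Simplicial Cones

Throughout this section, $h$, $g$ and the feasible function $\bar z$ are smooth, and (H2) and (RCRCQ) hold. We begin with an example in three variables.

*Example 2* Take the four constraints $g_{\pm\pm}(z)=\pm z_1\pm z_2+z_3\ge0$ and $\bar z=0$. Then

$$
N(t)=\{b\in\mathbb R^3:|b_1|\le b_3,\ |b_2|\le b_3\}.
$$

For any continuous curve $b$ in this cone, $\bar z$ is optimal for $\phi=-b(t)\cdot z$.

For $b(t)=(t,t,1)$ on $[0,1]$, the multiplier of least Euclidean norm has $v_{--}(t)=\max\{0,(1-2t)/4\}$. It is not differentiable.

Now let $t\in[0,2]$, $\tau=t-1$, $0<\delta<1$ and $b=(\tau^2-\delta^2,\,2\delta\tau,\,\tau^2+\delta^2)$. Every multiplier satisfies

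$$
\tfrac12(\tau^2+2\delta\tau-\delta^2)\le v_{++}\le\min\{\tau^2,\tfrac12(\tau+\delta)^2\},\qquad v_{++}\ge0 .
$$

If it is of class $C^3$, then $v_{++}$ vanishes at $\tau=-\delta$, has a double zero at $\tau=0$, and equals $\delta^2$ at $\tau=\delta$. By Hermite interpolation, $v_{++}'''=3/\delta$ somewhere. Yet all derivatives of $b$ are bounded independently of $\delta$.

Every nonsimplicial proper cone contains a quadratic curve with a similar effect.

**Theorem 3** *Under the assumptions of this section, suppose $N(t)$ is nonsimplicial for all $t$ in a nondegenerate interval. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(0+)=0$. Then there is a smooth $\phi$, quadratic and strongly concave in $z$, such that $\bar z$ is a local optimal solution of (CTP) and no multiplier satisfies*

$$
v\in C^2,\qquad \sup_{t\ne\tilde t}\frac{\|v''(t)-v''(\tilde t)\|}{\omega(|t-\tilde t|)}<\infty. \tag{13}
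$$

*Proof* Choose $t_0$ in the interior of the given interval so that $I_a(t_0)$ has least cardinality there. Then $I_a$ is constant near $t_0$. Shrinking $\Delta$ in Lemma 7, we have $N(t)=C(t)$ on $\Delta$, and $K(t_0)$ is proper and nonsimplicial.

STEP 1: (A quadratic curve without quadratic weights) Let $\mathcal P$ be the cone of polynomials of degree at most two that are nonnegative on $\mathbb R$. It is isomorphic to the cone of positive semidefinite real $2\times2$ matrices, so it is proper and nonsimplicial.

For the pair $K(t_0),\mathcal P$, the larger cone in Theorem 1 consists of the polynomial curves of degree at most two with values in $K(t_0)$. The smaller consists of the curves

$$
\sum_{j\in J_1}\pi_j(\tau)e_j(t_0),\qquad\pi_j\in\mathcal P. \tag{14}
$$

Hence some curve $\Gamma$ of the first kind is not of the form (14). The smaller cone is closed, so this remains true after adding $(1+\tau^2)e$ to $\Gamma$, where $e$ is a sufficiently small interior vector of $K(t_0)$. After this change,

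$$
y_\sigma(t_0)\cdot\Gamma(\tau)\ge c\,(1+\tau^2)
$$

for some $c>0$ and all $\sigma,\tau$. By (10), after shrinking $\Delta$ again, $\Gamma(\tau)\in K(t)$ for all $\tau\in\mathbb R$ and $t\in\Delta$.

STEP 2: (The objective) Take $r>0$ with $[t_0,t_0+r]$ in the interior of $\Delta$. For $k\ge1$ put

$$
t_k=t_0+r2^{-k},\qquad\rho_k=r2^{-k-2},\qquad\eta_k=2^{-k^2}.
$$

Choose $\delta_k\in(0,1]$ with $k\delta_k\le\rho_k/2$ and $\omega(k\delta_k)\le\eta_k/k$. Let $\chi\ge0$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Define

$$
\beta(t)=\sum_{k\ge1}\eta_k\,\chi\Big(\frac{t-t_k}{\rho_k}\Big)\,\delta_k^2\,\Gamma\Big(\frac{t-t_k}{\delta_k}\Big).
$$

The terms have disjoint supports. The polynomials $\delta_k^2\Gamma(\cdot/\delta_k)$ have uniformly bounded coefficients, so the $k$th term has $C^l$ norm $O(\eta_k\rho_k^{-l})$ for each fixed $l$. Thus $\beta$ is smooth, and $\beta(t)\in K(t)$.

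Expand $\beta$ in a basis chosen among the $e_j$, and replace each $e_j$ by $c_j$. This gives a smooth $b(t)\in X(t)$ with $Sb=\beta$. By (12), $b(t)\in N(t)$. Extend $b$ by zero and set

$$
\phi(z,t)=-b(t)\cdot(z-\bar z(t))-\Lambda\|z-\bar z(t)\|^2 .
$$

Step 2 of the proof of Theorem 2 needs only the inclusion $b(t)\in N(t)$, not optimality. It gives a continuous solution $(u,v)$ of (1), independent of $\Lambda$. For large $\Lambda>0$, the Lagrangian $\mathcal L=\phi+u\cdot h+v\cdot g$ is concave in $z$ on a fixed tube around $\bar z$, and its gradient vanishes along $\bar z$. For points of the tube satisfying the constraints,

$$
\phi(z,t)\le\mathcal L(z,t)\le\mathcal L(\bar z(t),t)=\phi(\bar z(t),t).
$$

Hence $\bar z$ is a local optimal solution.

STEP 3: (Rescaling) Suppose a multiplier satisfies (13). For $j\in J_1$ and $|\tau|\le k$ put

$$
w_j^k(\tau)=\frac{v_j(t_k+\delta_k\tau)}{\eta_k\delta_k^2}\ge0 .
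$$

Applying $S$ to (1) gives

$$
\sum_{j\in J_1}w_j^k(\tau)\,e_j(t_k+\delta_k\tau)=\Gamma(\tau). \tag{15}
$$

Since $K(t_0)$ is proper, some linear form is positive on every $e_j(t_0)$. Applying it to (15) shows that the $w_j^k$ are uniformly bounded on $[-1,1]$ for large $k$.

By (13), $|(w_j^k)''(\tau)-(w_j^k)''(0)|\le C/k$ for $|\tau|\le k$. So $w_j^k$ differs from its second order Taylor polynomial at zero by at most $C\tau^2/k$. These polynomials are uniformly bounded on $[-1,1]$. Along a subsequence, each $w_j^k$ therefore converges locally uniformly on $\mathbb R$ to some $\pi_j\in\mathcal P$. Passing to the limit in (15) writes $\Gamma$ in the form (14), a contradiction. □

**Theorem 4** *Let $h$, $g$ and the feasible function $\bar z$ be smooth, and assume (H2) and (RCRCQ). The following are equivalent.*

*(a) Every smooth $\phi$ for which $\bar z$ is a local optimal solution has a smooth multiplier.*

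*(b) Every such $\phi$ has a multiplier of class $C^{2,\alpha}$ for some $\alpha>0$.*

*(c) The cone $N(t)$ is simplicial for all $t$ in a dense subset of $[0,T]$.*

*If (c) fails, there is one such $\phi$ with no multiplier in any $C^{k,\alpha}$ with $k+\alpha>2$, or in any $W^{k,q}$ with $k-1/q>2$.*

*Proof* Clearly (a) implies (b). If (c) fails, apply Theorem 3 with $\omega(r)=1/\log(e+1/r)$. The resulting objective has no multiplier of class $C^{2,\alpha}$ for any $\alpha>0$. Each space in the last assertion embeds in one of these classes. This proves that assertion, and shows that (b) implies (c).

Assume (c), and let $\phi$ be as in (a). By Theorem 2, $b(t)\in N(t)$ for all $t$. By Lemma 7 and a partition of unity, it suffices to write $\beta=Sb$ on each $\Delta$ as a combination of the $e_j$ with smooth nonnegative coefficients. We may assume $d\ge1$.

STEP 1: (Covering by simplicial faces) By (10), the incidences between generators and faces of $K(t)$ are independent of $t$. Choose $J_2\subset J_1$ containing one index for each extreme ray. Let $\mathcal F$ be the collection of sets $F\subset J_2$ whose vectors are independent and generate a face of $K(t)$. This collection is also independent of $t$.

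For $F\in\mathcal F$, summing the forms $y_\sigma$ that vanish on this face gives a smooth $y_F$ with

$$
y_F\cdot e_j=0\quad(j\in F),\qquad y_F\cdot e_j>0\quad(j\in J_2\setminus F).
$$

Put $T_F=\{t\in\Delta:y_F(t)\cdot\beta(t)=0\}$. If $N(t)$ is simplicial, Lemma 6 shows that $S(t)N(t)$ is a simplicial face of $K(t)$, so $t$ belongs to some $T_F$. By (c), the finitely many closed sets $T_F$ cover $\Delta$. Their sets of accumulation points $T_F^*\subset T_F$ are closed and also cover $\Delta$.

Let $v^F(t)\in\mathbb R^{J_2}$ be the least squares coefficients of $\beta(t)$ with respect to $\{e_j(t)\}_{j\in F}$, extended by zero outside $F$. The function $v^F$ is smooth on $\Delta$. On $T_F$ it is nonnegative and satisfies $\beta=\sum_jv_j^Fe_j$.

STEP 2: (Matching derivatives) Call a smooth function *flat* at $t_1$ if its Taylor series there is zero. A smooth function is flat at $t_1$ if, along some sequence of points different from $t_1$ and tending to it, it is $O(|t-t_1|^k)$ for every $k$.

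Let $t_1\in T_F^*\cap T_G^*$. The function $y_G\cdot\beta$ vanishes on $T_G$, so it is flat at $t_1$. On $T_F$,

$$
y_G\cdot\beta=\sum_{j\in F\setminus G}v_j^F\,(y_G\cdot e_j),
$$

and all terms are nonnegative. Hence $v_j^F$ is flat at $t_1$ for every $j\notin G$.

Both $\beta-\sum_jv_j^Fe_j$ and $\beta-\sum_jv_j^Ge_j$ are flat at $t_1$. It follows that $\sum_{j\in G}(v_j^F-v_j^G)e_j$ is flat there. The vectors in this sum are independent, so $v^F-v^G$ is flat at $t_1$.

STEP 3: (Gluing) By Step 2, setting $w_k=(v^F)^{(k)}$ on $T_F^*$ defines a function on $\Delta$ for each $k\ge0$. Every point sufficiently close to a given $t_1$ lies in a set $T_F^*$ that contains $t_1$. Taking difference quotients along these finitely many sets gives $w_k'(t_1)=w_{k+1}(t_1)$. Thus $w_0$ is smooth. It is nonnegative and represents $\beta$, which proves (a). □

*Remark 2* The qualification of [12, Definition 2] requires constant rank of the Jacobian of $(h,\,g_j-w_j^2)$ near $(\bar z(t),\bar w(t))$, where $\bar w_j=\sqrt{g_j(\bar z(t),t)}$. At $z=\bar z(t)$, this Jacobian has rank $m+\operatorname{rank}\{a_i\}$ when no $w_j$ vanishes. At $w=\bar w(t)$ its rank is

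$$
m-|I_a(t)|+\operatorname{rank}\big(\{a_i\}_{i\in I}\cup\{c_j\}_{j\in I_a(t)}\big).
$$

Equality forces the active inequality gradients to be independent modulo the equality gradients, so $N(t)$ is simplicial. Under the hypotheses of Theorem 4, that qualification therefore yields smooth multipliers. The threshold $W^{3,1}$ appears on passing to the more general setting proposed in [12, Remark 5].

*Remark 3* If $b$ and all $a_i,c_j$ in Theorem 2 are real analytic, a smooth multiplier exists whether or not (c) holds. The quotient $xy/s$ in Lemma 4 is then bounded and meromorphic, hence analytic (take $R=0$ if $s\equiv0$). Lemmas 5 and 7 give analytic multipliers locally, and a smooth partition of unity joins them. Example 2 shows that their third derivatives still admit no bound in terms of bounds on the derivatives of the data.
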